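# In-Context Pure Exploration without the Exact Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian fixed-confidence pure exploration, in which a learner minimizes its expected number of queries subject to an error probability of at most $\delta$. Russo, Welch and Pacchiano proved that the greedy policy of a posterior-based $Q$-function is $\delta$-correct, provided that the Lagrangian optimizer is unique and the task distribution is known exactly. We remove both requirements and determine how accurately the distribution must be known.

Let $\kappa=\varepsilon\delta\min\{\varepsilon,\eta+\varepsilon\delta\}$. We construct one policy that works simultaneously for every prior within squared Hellinger distance $\kappa/400$ of the training prior. Its error is at most $\delta$, and its cost is at most $1+\eta$ times the optimal cost at error $(1-\varepsilon)\delta$. Relative to any finite policy class $\Pi$, the same guarantee can be learned with probability $1-\beta$ from $O(\log(|\Pi|/\beta)/\kappa)$ tasks. Both the radius and the number of tasks are optimal up to absolute constants. Neither involves a horizon, a tail condition or a concentrability coefficient.

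## 1 Introduction

In active sequential hypothesis testing, a learner chooses experiments one at a time and stops when it can name a correct hypothesis (Chernoff, 1959; Naghshvar and Javidi, 2013). When similar problems recur, the testing strategy can itself be trained. A laboratory, for example, may tune a diagnostic protocol on past cases or on a simulator. The protocol then meets cases whose distribution is slightly different. Does it still reach its error target, and is it still efficient?

The In-Context Pure Explorer (ICPE) of Russo, Welch and Pacchiano (2025) is such a training method. Its fixed-confidence guarantee, their Theorem 3.3, says that a greedy policy solves the Lagrangian relaxation and is $\delta$-correct at the optimal multiplier. The proof assumes identifiability and a unique optimal policy for every multiplier. Russo, Lee, Welch and Pacchiano (2026) extend the theorem to compact query and hypothesis spaces. They prove that the duality gap is zero, and obtain an optimal policy under a local closedness assumption.

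Both results describe the exact solution for the exact task distribution. Standard perturbation bounds do not extend them. Stopping times are unbounded, so an arbitrarily small change of prior can make the expected cost infinite. Imposing a horizon prevents this, but the horizon then enters the bounds.

We prove a version of the theorem that survives such changes.

- **Exact prior (Theorem 3.1).** An explicit tie-breaking rule makes the greedy policy $\delta$-correct, and a mixture of two greedy policies is optimal. Neither uniqueness nor closedness is needed.
- **Inexact prior (Theorem 3.2, the main result).** With a random cap on the number of queries, this solution is $\delta$-correct and near-optimal on a whole Hellinger ball. The observation model may also be slightly wrong at every step.
- **Sampled tasks (Theorem 3.4).** The same cap yields a finite-sample guarantee for fixed-confidence training.
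- **Lower bounds (Theorem 4.1).** The radius and the number of tasks have the optimal order in all parameters.

## 2 Problem Setting

**Environments and hypotheses.** An environment $M$ is drawn from a prior $\mathcal P$ on a standard Borel space $\mathcal M$. The query set $\mathcal A$ and the hypothesis set $\mathcal H$ are compact metric spaces. Each $M$ has a closed set $C_M\subset\mathcal H$ of correct hypotheses, and $\{(M,H):H\in C_M\}$ is Borel.

After $t$ queries the history is $z_t=(x_0,a_1,x_1,\dots,a_t,x_t)$. Observations lie in a standard Borel space and have densities $p_0(x_0\mid M)$ and $p_t(x_t\mid M,z_{t-1},a_t)$ with respect to a $\sigma$-finite measure $\mu$. These densities are jointly Borel, and continuous in $(a_1,\dots,a_t)$ when the other arguments are fixed. Finite $\mathcal A$ and $\mathcal H$ with $C_M=\{H^\star\}$ give the setting of ICPE, where continuity is automatic.

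**Learners.** A learner $\pi$ is a Borel rule that uses the history and a private random seed either to choose a query or to stop and recommend a hypothesis. Let $\tau$ be its number of queries. Its cost is $c(\pi)=\mathbb E[\tau]$. Its error $e(\pi)$ is the probability that it fails to return a correct hypothesis. The fixed-confidence problem is

$$T_{\mathcal P}(\delta)=\inf\{c(\pi):e(\pi)\le\delta\}. \tag{1}$$

**Approximate optimality.** Fix $\delta,\varepsilon\in(0,1)$ and $\eta\in[0,1]$. A learner is *$(\varepsilon,\eta)$-optimal* for $\mathcal P$ if

$$e(\pi)\le\delta\qquad\text{and}\qquad c(\pi)\le(1+\eta)\,T_{\mathcal P}\big((1-\varepsilon)\delta\big). \tag{2}$$

The error constraint is not relaxed, and $\eta=0$ is allowed. Our question is:

> *How accurately must the task distribution be known in order to find an $(\varepsilon,\eta)$-optimal learner?*

The answer is expressed through the Hellinger distance, $d_H^2(\mathcal P,\mathcal P')=\int(\sqrt{d\mathcal P}-\sqrt{d\mathcal P'})^2$, and the quantity

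$$\kappa=\varepsilon\delta\,\min\{\varepsilon,\ \eta+\varepsilon\delta\}.$$

Recall that $d_H^2$ is at most the KL divergence in either direction.

**Example 2.1 (Best-arm identification).** Learners can be mixed, so $T_{\mathcal P}$ is convex. If $T_{\mathcal P}(\delta/2)\le D\,T_{\mathcal P}(\delta)$ and $\varepsilon\le1/2$, then (2) implies $c(\pi)\le(1+\eta)(1+2D\varepsilon)T_{\mathcal P}(\delta)$. In the Gaussian bandits studied by Huang, Hou and Tan (2026), $T_{\mathcal P}(\delta)$ has order $1/\delta$, so $D$ stays bounded as $\delta\to0$.

## 3 Trimmed ICPE

We first solve (1) for a known prior. We then make the solution robust, and finally learn it from tasks. All proofs are in Appendix B.

### 3.1 Theoretical Results

**Exact prior.** Let $u(z)=\min_H\mathbb P(H\notin C_M\mid z)$ be the posterior error. Written with costs, the Bellman equations of ICPE are

$$Q_\lambda(z,\mathrm{stop})=\lambda u(z),\qquad Q_\lambda(z,a)=1+\mathbb E[V_\lambda(z,a,x)\mid z,a],\qquad V_\lambda(z)=\min_{a\in\mathcal A\cup\{\mathrm{stop}\}}Q_\lambda(z,a). \tag{3}$$

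They have a solution that is concave in $\lambda$ (Lemma B.1). Put $v(\lambda)=\mathbb E[V_\lambda(z_0)]$. A *greedy* policy chooses a minimizer in (3) and, on stopping, recommends a hypothesis attaining $u$.

For $\lambda>0$ we single out two deterministic greedy policies. Among the minimizers in (3):

- $\pi^+_\lambda$ chooses one with the smallest right derivative of $Q_\lambda(z,a)$ in $\lambda$;
- $\pi^-_\lambda$ chooses one with the largest left derivative.

Both $\pi_0^+$ and $\pi_0^-$ stop immediately. Call $\delta$ *strictly feasible* if some learner with finite cost has error below $\delta$. The identifiability assumption of ICPE says that every $\delta>0$ is strictly feasible.

**Theorem 3.1 (Optimality for the exact prior).** *Let $\delta$ be strictly feasible. Then $T_{\mathcal P}(\delta)=\max_{\lambda\ge0}\{v(\lambda)-\lambda\delta\}$. For every maximizer $\lambda^\star$, the policy $\pi^+_{\lambda^\star}$ has error at most $\delta$, and some mixture of $\pi^+_{\lambda^\star}$ and $\pi^-_{\lambda^\star}$ attains (1).*

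Tie-breaking matters here. In Example B.3, every fixed ordering of the actions violates the error constraint.

**Trimming.** Let $\pi$ be a learner, let $\gamma\in(0,1)$, and let $\hat S$ be a nonincreasing function tending to zero. It will be either $S(t)=\mathbb P(\tau>t)$ or an estimate of $S$. Define

$$N=\min\{t\ge0:\hat S(t)\le\gamma\},\qquad m=\sum_{t=0}^{N-1}\hat S(t),\qquad R=\max_{0\le j<N}\frac1{\hat S(j)}\sum_{t=j}^{N-1}\hat S(t), \tag{4}$$

and let $s$ attain the maximum. The *trimmed learner* $\tilde\pi$ draws a cap, equal to $s$ with probability $\gamma/\hat S(s)$ and to $N$ otherwise. It follows $\pi$, but stops with an arbitrary guess if $\pi$ asks for a query beyond the cap. If $N=0$, the cap is $0$ and $m=R=0$.

The number $R$ is the largest expected remaining time. The early cap lowers the mean of $\tau$ by $\gamma R$, and the second moment after capping is at most $2Rm$. Thus a large second moment always comes with a large saving, and this saving pays for a change of distribution.

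**Inexact prior.** A *test problem* consists of a prior $\mathcal P'$ on $\mathcal M$ and observation densities $p'_t$ for $t\ge1$, with the same $p_0$ and the same sets $C_M$. It has *mismatch* $\xi$ if both KL divergences between $p_t(\cdot\mid M,z,a)$ and $p'_t(\cdot\mid M,z,a)$ are always at most $\xi$. A change of prior alone has $\xi=0$.

**Theorem 3.2 (Optimality on a Hellinger ball).** *Suppose that $\delta_1=(1-\varepsilon/2)\delta$ is strictly feasible for $\mathcal P$. Put $T=T_{\mathcal P}(\delta_1)$ and $\gamma=\varepsilon\delta/8$. Let $\pi^\circ$ stop immediately with probability $\gamma$, and otherwise run the solution of Theorem 3.1 at level $\delta_1$, trimmed with $\hat S=S$.*

*Then $\pi^\circ$ is $(\varepsilon,\eta)$-optimal for every test problem with*

$$d_H(\mathcal P,\mathcal P')+\sqrt{\xi T}\le\sqrt\kappa/20 .$$

The learner $\pi^\circ$ depends only on the training problem. It is compared with the best of all learners that know the test problem. For $\xi=0$, the radius does not depend on the environments, the number of hypotheses or the optimal cost.

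Applying the theorem to an empirical prior gives a first learning result.

**Corollary 3.3 (Finitely many environments).** *Let $\mathcal M$ be finite and known, and let $\mathcal P$ be unknown with $T_{\mathcal P}((1-\varepsilon)\delta)<\infty$. Draw $n\ge800(|\mathcal M|+\ln(1/\beta))/\kappa$ independent environments from $\mathcal P$. With probability at least $1-\beta$, the learner $\pi^\circ$ for their empirical distribution is well defined and is $(\varepsilon,\eta)$-optimal for $\mathcal P$.*

### 3.2 Training from Finitely Many Tasks

Now suppose that neither the prior nor the likelihoods are known. As in ICPE, the trainer can sample tasks, run learners on them and check their answers.

Let $\Pi$ be a finite set of learners that stop almost surely. Their costs may be infinite. Let $T_{\mathcal P,\Pi}$ denote (1) restricted to mixtures of members of $\Pi$.

**Algorithm 1 (Trimmed ICPE).** Set $\gamma=\varepsilon\delta/16$, $L=\ln(6|\Pi|/\beta)$, $k=\lceil10^4L/\kappa\rceil$ and $h=L/k$.

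1. Draw $k$ tasks and run every $\pi\in\Pi$ once on each. Trim $\pi$ using the empirical survival function of its stopping times. This gives $\tilde\pi$, $m_\pi$ and $R_\pi$.
2. Draw $k$ new tasks and run every $\tilde\pi$ once on each. Let $\hat c_\pi$ and $\hat e_\pi$ be the average cost and error, and set
$$U_\pi=\hat c_\pi+\gamma R_\pi/4+9m_\pi h/\gamma .$$
3. Minimize $\sum_\pi w_\pi U_\pi$ over probability vectors $w$ with $\sum_\pi w_\pi\hat e_\pi\le(1-\varepsilon/2)\delta$. Take a basic solution, which has at most two nonzero weights.
4. Return the learner $\hat\pi$ that stops immediately with probability $\gamma$, and otherwise runs $\tilde\pi$ with $\pi\sim w$.

**Theorem 3.4 (Finite-sample optimality).** *Suppose $T_{\mathcal P,\Pi}((1-\varepsilon)\delta)<\infty$. With probability at least $1-\beta$, step 3 is feasible and*

$$e(\hat\pi)\le\delta,\qquad c(\hat\pi)\le(1+\eta)\,T_{\mathcal P,\Pi}\big((1-\varepsilon)\delta\big).$$

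No realizability is assumed. If $\Pi$ contains the two policies of Theorem 3.1 at level $(1-\varepsilon)\delta$, then $\hat\pi$ is $(\varepsilon,\eta)$-optimal among all learners. For networks with $W$ weights of $b$ bits, $\ln|\Pi|\le Wb$, whatever the trajectory length.

Once the number of tasks $n$ exceeds a constant multiple of $L/(\varepsilon^2\delta)$, the relative excess cost is $O(L/(n\varepsilon\delta))$. It therefore decreases as $1/n$, and it is zero from $n$ of order $L/(\varepsilon\delta)^2$ onward.

## 4 Lower Bounds

The lower bounds hold already for very simple problems. An *instance of size $d$* consists of:

- at most $4d+5$ noiseless, memoryless environments with $|\mathcal A|=|\mathcal H|=2$, in which two queries suffice to determine the answer;
- $2^d$ priors on these environments;
- a class $\Pi$ of $2^d$ deterministic learners which, for each prior, contains a solution of (1) at level $(1-\varepsilon)\delta$.

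A training procedure *succeeds* if, under each of these priors, it returns an $(\varepsilon,\eta)$-optimal learner with probability at least $1-\beta$. It may inspect its $n$ sampled environments completely.

**Theorem 4.1 (Sharpness).** *Let $\delta\le1/4$, $\varepsilon\le1/16$, $\eta\in[0,1]$, $\beta\le1/8$ and $d\ge1$.*

*(a) There is an instance of size one whose priors satisfy $d_H^2\le12800\,\kappa$, and no learner is $(\varepsilon,\eta)$-optimal for both.*

*(b) There is an instance of size $d$ on which every successful procedure needs*
$$n\ge\frac{d+\ln(1/\beta)}{64000\,\kappa}.$$

*(c) If $0<\eta\le1/24$, there is an instance of size $d$ on which every successful procedure that returns one member of $\Pi$ with a deterministic cap needs*
$$n\ge\frac{d+\ln(1/\beta)}{26000\,\varepsilon\delta\eta^2}.$$

Part (a) matches the radius for priors in Theorem 3.2. Part (b) matches Corollary 3.3 and Theorem 3.4. Part (c) shows what randomizing the output gains. For $\eta=\varepsilon$, selecting one policy and a fixed horizon can require order $\varepsilon^{-3}\delta^{-1}\log|\Pi|$ tasks, while Algorithm 1 uses order $\varepsilon^{-2}\delta^{-1}\log|\Pi|$.

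## 5 Discussion and Conclusions

One quantity, $\kappa$, determines both the tolerable change of prior and the number of training tasks. In the ICPE paper, robustness to distribution shift is examined experimentally, as it is in the multi-agent extension of Hu, Russo and Pacchiano (2026). The finite-sample theorem for ICPE concerns the fixed-budget problem and depends on the horizon and on concentrability. Its fixed-confidence certification test checks the error of a trained model but does not bound the cost. Theorems 3.2 and 3.4 control error and cost together, at optimal rates.

Our results have limitations. They count tasks, not rollouts or computation. Algorithm 1 evaluates every member of $\Pi$, and we prove nothing about the convergence of deep $Q$-learning. The lower bounds are worst-case, so a particular prior may tolerate larger shifts. The constants have not been optimized.

## References

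- Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*.
- Beutler, F. and Ross, K. (1985). Optimal policies for controlled Markov chains with a constraint. *J. Math. Anal. Appl.*
- Brown, L. and Purves, R. (1973). Measurable selections of extrema. *Ann. Statist.*
- *Certifying the optimality of a stopping policy.* arXiv:2612.47818.
- Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.*
- Devroye, L. and Lugosi, G. (1995). Lower bounds in pattern recognition and learning. *Pattern Recognition*.
- Guo, D., Wu, J. and Yiu, S. M. (2026). How many failures to allow before abandoning a task. arXiv:2604.23581.
- Hu, X., Russo, A. and Pacchiano, A. (2026). ICMAPE: In-context multiagent pure exploration. arXiv:2609.33986.
- Huang, Y., Hou, Y. and Tan, V. (2026). Bayesian fixed-confidence best-arm identification with abstention. arXiv:2610.30384.
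- Jang, K., Komiyama, J. and Yamazaki, K. (2024). Fixed confidence best arm identification in the Bayesian setting. *NeurIPS*.
- Karlin, A., Manasse, M., McGeoch, L. and Owicki, S. (1994). Competitive randomized algorithms for nonuniform problems. *Algorithmica*.
- Kleinberg, R., Leyton-Brown, K. and Lucier, B. (2017). Efficiency through procrastination. *IJCAI*.
- Naghshvar, M. and Javidi, T. (2013). Active sequential hypothesis testing. *Ann. Statist.*
- Piunovskiy, A. and Zhang, Y. (2023). Extreme occupation measures in Markov decision processes with a cemetery. arXiv:2307.03158.
- Rimon, Z., Tamar, A. and Adler, G. (2022). Meta reinforcement learning with finite training tasks. *NeurIPS*.
- Russo, A., Lee, Y.-C., Welch, R. and Pacchiano, A. (2026). In-context pure exploration in continuous decision spaces. arXiv:2602.17976.
- Russo, A. and Pacchiano, A. (2026). The shape of sample complexity in Bayesian best-arm identification. arXiv:2612.24843.
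- Russo, A., Welch, R. and Pacchiano, A. (2025). In-context learning for pure exploration. arXiv:2506.01876.
- Simchowitz, M. et al. (2021). Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Weisz, G., György, A. and Szepesvári, C. (2018). LeapsAndBounds. *ICML*.
- Wellner, J. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. verw. Gebiete*.

## Appendix A: Extended Related Work

**Constrained control.** The Lagrangian and Bellman formulation (3) is that of Russo, Welch and Pacchiano (2025). Russo, Lee, Welch and Pacchiano (2026) solve it for compact query sets by value iteration and semicontinuity, and Lemma B.1 follows the same route.

Mixing two Lagrangian optimizers is a classical idea (Beutler and Ross, 1985). For finite query sets, the existence of an optimal mixture also falls under the theory of constrained Markov decision processes (Piunovskiy and Zhang, 2023). Theorem 3.1 identifies the two policies by a Danskin-type derivative argument and removes the closedness assumption in the compact case.

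**Bayesian pure exploration.** Jang, Komiyama and Yamazaki (2024), Huang, Hou and Tan (2026), and Russo and Pacchiano (2026) study the growth of $T_{\mathcal P}(\delta)$ in bandits with a known prior. Our guarantees are multiplicative in $T_{\mathcal P}$, whatever its growth.

**Misspecified and learned priors.** Simchowitz et al. (2021) bound the effect of a wrong prior on Thompson sampling and related methods. Rimon, Tamar and Adler (2022) bound the number of tasks in meta-reinforcement learning. Both give additive guarantees that depend on a horizon. The preprint arXiv:2612.47818 gives additive minimax rates for learning constrained stopping rules.

**Capping.** Capping at a quantile is standard in algorithm configuration (Kleinberg, Leyton-Brown and Lucier, 2017; Weisz, György and Szepesvári, 2018). There the dependence on the capped mass $\gamma$ and the relative accuracy $\eta$ is $1/(\gamma\eta^2)$. The additional random cap in (4) gives $1/(\gamma\eta)$ in our problem. Random caps also appear in competitive analysis (Karlin et al., 1994; Guo, Wu and Yiu, 2026).

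## Appendix B: Theoretical Results

### B.1 Exact prior: proof of Theorem 3.1

We use two standard facts about a compact metric space $K$. Here lsc means lower semicontinuous.

- **(F1)** Let $z$ range over a standard Borel space. If $f(z,a)$ is Borel and is lsc in $a\in K$, then $\min_af(z,a)$ is Borel and has a Borel minimizer (Brown and Purves, 1973). Minimizing over $K$ also preserves joint lower semicontinuity.
- **(F2)** If lsc functions $f_j$ increase to $f$ on $K$, then $f$ is lsc and $\min f_j\uparrow\min f$.

Let $\ell(M,z)$ be the product of the observation densities along $z$, and put $\bar\ell(z)=\int\ell(M,z)\,\mathcal P(dM)$. Call $z$ *regular* if $0<\bar\ell(z)<\infty$.

From a regular $z$, under any query $a$, the next observation has density $\bar\ell(z,a,x)/\bar\ell(z)$. Hence every learner almost surely visits only regular histories. Given the history and the seed, the posterior is $\ell(M,z)\mathcal P(dM)/\bar\ell(z)$.

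**Lemma B.1.** *On regular histories, (3) has a Borel solution with $0\le V_\lambda\le\lambda$ such that $V_\lambda$ and $Q_\lambda$ are concave in $\lambda$ and $Q_\lambda(z,\cdot)$ is lsc. Every learner satisfies $c(\pi)+\lambda e(\pi)\ge v(\lambda)$. Every greedy policy attains equality.*

*Proof.* Put
$$g(z)=\min_H\int\mathbf 1\{H\notin C_M\}\,\ell(M,z)\,\mathcal P(dM).$$
The indicator is lsc in $H$ because $C_M$ is closed. By Fatou's lemma and (F1), $\bar\ell$ and $g$ are Borel and are lsc in the queries of $z$. Set $W^0=0$ and
$$W^{j+1}(z)=\min\Big\{\lambda g(z),\ \bar\ell(z)+\min_{a\in\mathcal A}\int W^j(z,a,x)\,\mu(dx)\Big\}.$$

By induction, $W^j$ is Borel, lsc in the queries, concave in $\lambda$, nondecreasing in $j$ and at most $\lambda\bar\ell$. The limit $W$ is therefore Borel, lsc in the queries and concave in $\lambda$. It is a fixed point of the recursion, by monotone convergence and (F2). Thus $V_\lambda=W/\bar\ell$ solves (3), with
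$$Q_\lambda(z,a)=1+\bar\ell(z)^{-1}\int W(z,a,x)\,\mu(dx).$$
This function is concave in $\lambda$, and it is lsc in $a$ by Fatou's lemma.

For any learner, (3) makes $\tau\wedge t+V_\lambda(z_{\tau\wedge t})$ a submartingale. If $c(\pi)<\infty$, letting $t\to\infty$ gives
$$v(\lambda)\le c(\pi)+\mathbb E[V_\lambda(z_\tau)]\le c(\pi)+\lambda e(\pi).$$
For a greedy policy the process is a martingale. Then $\mathbb E[\tau\wedge t]\le v(\lambda)$ for all $t$, so the cost is finite. Also $V_\lambda(z_\tau)=\lambda u(z_\tau)$, so both inequalities are equalities. ∎

Write $\partial^+$ and $\partial^-$ for right and left derivatives in $\lambda$.

**Lemma B.2.** *For $\lambda>0$, the policies $\pi_\lambda^\pm$ exist, can be chosen Borel, and satisfy $e(\pi^\pm_\lambda)=\partial^\pm v(\lambda)$.*

*Proof.* Fix a sign. For $0<y<\lambda$,
$$\frac{Q_{\lambda\pm y}(z,a)-V_\lambda(z)}y=\frac{Q_{\lambda\pm y}(z,a)-Q_\lambda(z,a)}y+\frac{Q_\lambda(z,a)-V_\lambda(z)}y .$$
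The left side is lsc in $a$. Both terms on the right are nondecreasing as $y\downarrow0$: the first by concavity, and the second because its numerator is nonnegative. The limit equals $\pm\partial^\pm Q_\lambda(z,a)$ if $a$ is greedy, and $+\infty$ otherwise.

By (F2), this limit is lsc and its minimum is $\pm\partial^\pm V_\lambda(z)$. By (F1), it has a Borel minimizer, which is $\pi^\pm_\lambda$.

The map $\lambda\mapsto V_\lambda(z)$ is concave on $[0,\infty)$ and lies between $0$ and $\lambda$, so its difference quotients lie in $[0,1]$. We may therefore differentiate under the expectation in (3). Put $f=\partial^\pm V_\lambda$. Then $f(z)=u(z)$ where $\pi_\lambda^\pm$ stops, and $f(z)=\mathbb E[f(z,a,x)\mid z,a]$ where it queries $a$.

Thus $f(z_{\tau\wedge t})$ is a bounded martingale. Since $\tau<\infty$ almost surely,
$$e(\pi_\lambda^\pm)=\mathbb E[u(z_\tau)]=\mathbb E[f(z_0)]=\partial^\pm v(\lambda).\qquad∎$$

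*Proof of Theorem 3.1.* The function $v(\lambda)-\lambda\delta$ is concave and continuous, and it is at most $T_{\mathcal P}(\delta)$ by Lemma B.1. Applying that lemma to a strictly feasible learner shows that the function tends to $-\infty$. Hence it has a maximizer $\lambda^\star$.

Suppose $\lambda^\star=0$. For $\lambda\le1$ we have $V_\lambda=\lambda u$, so $\mathbb E[u(z_0)]=\partial^+v(0)\le\delta$. Stopping immediately is then feasible and optimal.

Suppose $\lambda^\star>0$. Lemma B.2 gives $e(\pi^+_{\lambda^\star})\le\delta\le e(\pi^-_{\lambda^\star})$, so some mixture of the two policies has error exactly $\delta$. By Lemma B.1, its cost is $v(\lambda^\star)-\lambda^\star\delta\le T_{\mathcal P}(\delta)$. ∎

**Example B.3 (Fixed orderings fail).** Let $H^\star$ and $x_0$ be independent uniform bits, and let $\mathcal A=\{0,1\}$. If $a_1=x_0$, the first query returns $H^\star$ flipped with probability $1/8$, and later queries return a blank. Otherwise the first query returns a blank and the second returns $H^\star$. Identifiability holds, and
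$$v(\lambda)=\min\{\lambda/2,\ 1+\lambda/8,\ 2\}.$$

For $0<\delta<1/16$, the only maximizer is $\lambda^\star=8$, where the two first queries tie. Any fixed ordering chooses $a_1=x_0$ with probability $1/2$, and so has error $1/16>\delta$.

### B.2 The trimming lemma

**Lemma B.4.** *Let $\alpha\ge1$. Suppose that $\hat S(t)/\alpha\le S(t)\le\alpha\hat S(t)$ for $t<N$, and that $S(N)\le\alpha\gamma$. Then the trimmed learner, with stopping time $\tilde\tau$, satisfies*
$$e(\tilde\pi)\le e(\pi)+2\alpha\gamma,\qquad c(\tilde\pi)\le c(\pi)-\gamma R/\alpha,\qquad\mathbb E[\tilde\tau^2]\le2\alpha Rm .$$
*Moreover $m\le\alpha c(\pi)$, and $\tilde\tau\le m/\gamma$ on every trajectory.*

*Proof.* If $N=0$, the claims follow from $S(0)\le\alpha\gamma$. Otherwise let $q=\gamma/\hat S(s)<1$. The cap interrupts $\pi$ with probability at most $qS(s)+S(N)\le2\alpha\gamma$, which gives the error bound.

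For the mean,
$$c(\tilde\pi)=\sum_{t<N}S(t)-q\sum_{t=s}^{N-1}S(t)\le c(\pi)-\frac{qR\hat S(s)}\alpha=c(\pi)-\frac{\gamma R}\alpha .$$

For the second moment,
$$\mathbb E[\tilde\tau^2]\le\sum_{t<N}(2t+1)S(t)\le2\alpha\sum_{j<N}\sum_{t=j}^{N-1}\hat S(t)\le2\alpha R\sum_{j<N}\hat S(j).$$

Finally, $N\gamma\le m\le\alpha\sum_tS(t)=\alpha c(\pi)$. ∎

### B.3 Inexact prior: proofs of Theorem 3.2 and Corollary 3.3

In this subsection $\gamma=\varepsilon\delta/8$ and $h=\kappa/400$. A *run* consists of the environment, the seed and the stopped history.

**Lemma B.5 (Transfer).** *Suppose that in one problem a learner $\pi$ has cost $c<\infty$ and error $e\le\delta_1$. Trim it using its exact survival function in that problem. Suppose that the laws of a run of $\tilde\pi$ in this problem and in a second one satisfy $d_H^2\le h$. Then in the second problem $\tilde\pi$ has cost at most $(1+3h/\gamma)c$ and error at most $e+3\gamma$.*

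*Proof.* Let $r$ and $r'$ be densities of the two laws. For any function $0\le f\le B$ of the run, Cauchy–Schwarz gives
$$\mathbb E'f-\mathbb Ef=\int f(\sqrt{r'}-\sqrt r)^2+2\int f\sqrt r\,(\sqrt{r'}-\sqrt r)\le Bh+2\sqrt{h\,\mathbb E[f^2]}. \tag{5}$$

Apply (5) to $\tilde\tau$, using Lemma B.4 with $\alpha=1$:
$$\mathbb E'[\tilde\tau]\le c-\gamma R+\frac{mh}\gamma+2\sqrt{2Rmh}\le c+\frac{3mh}\gamma .$$
The last step uses $2\sqrt{2Rmh}\le\gamma R+2mh/\gamma$. Since $m\le c$, the cost bound follows.

Next apply (5) to the error indicator, whose mean is at most $e+2\gamma\le\delta$. Since $h\le\varepsilon^2\delta/400$, this mean increases by at most $h+2\sqrt{h\delta}\le\varepsilon\delta/400+\varepsilon\delta/10\le\gamma$. ∎

*Proof of Theorem 3.2.* Primes denote quantities in the test problem.

**Step 1: distance between runs.** Consider a learner with a bounded stopping time whose cost is at most $T$ in one of the two problems. Starting from that problem, first replace the observation densities and then the prior.

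By the chain rule for KL divergence, the first replacement moves the law of a run by at most $\sqrt{\xi T}$ in Hellinger distance. The second moves it by $d_H(\mathcal P,\mathcal P')$. Hence the two laws satisfy $d_H^2\le h$.

**Step 2: from training to test.** The solution of Theorem 3.1 has cost $T$, and trimming does not increase the cost. By Step 1 and Lemma B.5,
$$e'(\pi^\circ)\le\gamma+\delta_1+3\gamma=\delta,\qquad c'(\pi^\circ)\le(1-\gamma)(1+3h/\gamma)\,T .$$

**Step 3: from test to training.** Let $\sigma$ be any learner with $e'(\sigma)\le(1-\varepsilon)\delta$. We claim that $T\le(1+3h/\gamma)c'(\sigma)$.

This is clear if $c'(\sigma)\ge T$. Otherwise trim $\sigma$ in the test problem, and apply Step 1 and Lemma B.5 in the opposite direction. In the training problem, $\tilde\sigma$ has error at most $(1-\varepsilon)\delta+3\gamma<\delta_1$ and cost at most $(1+3h/\gamma)c'(\sigma)$. The claim follows from the definition of $T$.

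**Step 4: conclusion.** We have $6h/\gamma\le(\eta+\varepsilon\delta)/8=\eta/8+\gamma$. Therefore
$$c'(\pi^\circ)\le\exp(6h/\gamma-\gamma)\,c'(\sigma)\le\exp(\eta/8)\,c'(\sigma)\le(1+\eta)\,c'(\sigma).$$
Take the infimum over $\sigma$. ∎

*Proof of Corollary 3.3.* Let $\hat{\mathcal P}$ be the empirical distribution. Agrawal (2020) shows that, for $0\le t<1$,
$$\mathbb E\exp\big(tn\,\mathrm{KL}(\hat{\mathcal P}\|\mathcal P)\big)\le(1-t)^{-(|\mathcal M|-1)}.$$
Take $t=1/2$. By Markov's inequality, $d_H^2(\hat{\mathcal P},\mathcal P)\le\kappa/400$ with probability at least $1-\beta$.

On this event, apply Lemma B.5 to a learner with finite cost and error at most $(1-\varepsilon)\delta$ under $\mathcal P$. It shows that $\delta_1$ is strictly feasible for $\hat{\mathcal P}$. Theorem 3.2 now applies with training prior $\hat{\mathcal P}$, test prior $\mathcal P$ and $\xi=0$. ∎

### B.4 Finite-sample analysis: proof of Theorem 3.4

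Here $\gamma=\varepsilon\delta/16$ and $h=L/k\le\kappa/10^4$. Fix $\pi\in\Pi$ for the first three steps.

**Step 1: the survival function.** We show that Lemma B.4 applies with $\alpha=2$, except with probability $2e^{-L}$.

In distribution, $\hat S(t)=F(S(t))$ simultaneously for all $t$, where $F$ is the empirical distribution function of $k$ uniform variables. The process $F(y)/y$ is a martingale as $y$ decreases. As in Wellner (1978), Doob's inequality for its exponentials and the binomial Chernoff bounds at $y=\gamma/2$ give
$$\mathbb P\Big(\sup_{\gamma/2\le y\le1}|F(y)/y-1|>\tfrac12\Big)\le2e^{-k\gamma/24}\le2e^{-L}.$$

Work outside this event. If $S(t)<\gamma/2$, then $\hat S(t)\le F(\gamma/2)\le3\gamma/4$, so $t\ge N$. Hence every $t<N$ has $S(t)\ge\gamma/2$, and so $\hat S(t)/2\le S(t)\le2\hat S(t)$. Also $S(N)\le\max\{\gamma/2,\,2\hat S(N)\}\le2\gamma$.

**Step 2: the cost.** Condition on a first batch for which Step 1 holds. For $k$ independent copies of $X\in[0,B]$, Bernstein's inequality bounds the deviation of the average from the mean by $\sqrt{2h\,\mathbb E[X^2]}+Bh$, except with probability $2e^{-L}$. By Lemma B.4,
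$$|\hat c_\pi-c(\tilde\pi)|\le\sqrt{8R_\pi m_\pi h}+\frac{m_\pi h}\gamma\le\frac{\gamma R_\pi}4+\frac{9m_\pi h}\gamma .$$
The same lemma gives $c(\tilde\pi)\le c(\pi)-\gamma R_\pi/2$ and $m_\pi\le2c(\pi)$. The terms in $R_\pi$ cancel, leaving
$$c(\tilde\pi)\le U_\pi\le c(\tilde\pi)+\frac{\gamma R_\pi}2+\frac{18m_\pi h}\gamma\le\Big(1+\frac{36h}\gamma\Big)c(\pi). \tag{6}$$

**Step 3: the error.** Except with probability $2e^{-L}$, Bernstein's inequality also gives
$$|\hat e_\pi-e(\tilde\pi)|\le\sqrt{2h\,e(\tilde\pi)}+h\le\frac\varepsilon8e(\tilde\pi)+\frac{5h}\varepsilon\le\frac\varepsilon8e(\tilde\pi)+\gamma. \tag{7}$$

**Step 4: the linear program.** By a union bound, Steps 1–3 hold for all $\pi\in\Pi$ with probability at least $1-6|\Pi|e^{-L}=1-\beta$.

Let $w^\star$ be any mixture of members of $\Pi$ with error at most $(1-\varepsilon)\delta=\delta-16\gamma$. By Lemma B.4, $\sum w^\star_\pi e(\tilde\pi)\le\delta-12\gamma$. Since $\varepsilon\delta/8=2\gamma$, (7) gives $\sum w_\pi^\star\hat e_\pi\le\delta-9\gamma$. The threshold in the program is $\delta-8\gamma$, so $w^\star$ is feasible.

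Let $w$ be the solution, and put $\bar e=\sum w_\pi e(\tilde\pi)$. By (7),
$$(1-\varepsilon/8)\,\bar e\le\delta-7\gamma\le(1-\varepsilon/8)(\delta-\gamma).$$
Hence $e(\hat\pi)\le\gamma+\bar e\le\delta$.

Finally, $36h/\gamma\le(\eta+\varepsilon\delta)/16=\eta/16+\gamma$. By (6) and the optimality of $w$,
$$c(\hat\pi)\le(1-\gamma)\sum_\pi w^\star_\pi U_\pi\le(1-\gamma)\Big(1+\gamma+\frac\eta{16}\Big)\sum_\pi w_\pi^\star c(\pi)\le(1+\eta)\sum_\pi w^\star_\pi c(\pi).$$
Take the infimum over $w^\star$. ∎

### B.5 Lower bounds: proof of Theorem 4.1

The priors $\mathcal P_\nu$ are indexed by $\nu\in\{0,1\}^d$ and have parameters $p$ and $\Delta\le1/4$. With probability $p$, the task is *informative*. In that case $x_0=j$ is uniform on $\{1,\dots,d\}$, and a hidden bit $b$ equals $\nu_j$ with probability $1/2+\Delta$. The priors differ only in the law of $b$.

For $y\in[0,1]^d$, put $\rho(y,\nu)=d^{-1}\sum_j|y_j-\nu_j|$. Then
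$$\mathrm{KL}(\mathcal P_\nu\|\mathcal P_{\nu'})=p\,\rho(\nu,\nu')\,2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16p\Delta^2\rho(\nu,\nu'). \tag{8}$$

**Lemma B.6.** *Let $\beta\le1/8$. Suppose an estimator $y$ based on $n$ tasks satisfies $\rho(y,\nu)\le1/8$ with probability at least $1-\beta$ under every $\mathcal P_\nu$. Then $np\Delta^2\ge(d+\ln(1/\beta))/80$.*

*Proof.* We use Assouad's method and the Pinsker and Bretagnolle–Huber inequalities (Tsybakov, 2009, Chapter 2).

Suppose $\nu$ and $\nu'$ differ only in coordinate $j$. By Pinsker's inequality and (8),
$$\mathbb E_\nu|y_j-\nu_j|+\mathbb E_{\nu'}|y_j-\nu_j'|\ge1-\sqrt{8np\Delta^2/d}.$$
Average over $j$ and $\nu$. Since $\mathbb E_\nu\rho(y,\nu)\le1/8+\beta\le1/4$, we get $np\Delta^2\ge d/32$.

For complementary $\nu$ and $\nu'$, the two success events are disjoint. The Bretagnolle–Huber inequality gives $2\beta\ge\frac12\exp(-16np\Delta^2)$. As $\beta\le1/8$, this implies $np\Delta^2\ge\ln(1/\beta)/48$. The two bounds together give the claim. ∎

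Both constructions below have $\mathcal A=\mathcal H=\{0,1\}$. All probability not otherwise assigned goes to one trivial task with $x_0=0$ and $H^\star=0$.

**Construction I: the cost is hard to learn.** In an informative task, $H^\star$ is an independent uniform bit. Query $b$ returns $H^\star$, and the other query returns a blank.

With probability $2(1-\varepsilon)\delta$, the task is instead a *parity task*, announced by $x_0=-1$. Such a task holds two independent uniform bits. Each query returns one of them, and $H^\star$ is their sum modulo two. These probabilities are valid when $p\le1/2$.

For $\omega\in\{0,1\}^d$, define $\pi_\omega$ as follows. In context $j$, it queries $\omega_j$, makes the other query if it sees a blank, and reports $H^\star$. On all other tasks it immediately answers $0$. Let $\Pi=\{\pi_\omega\}$. Under $\mathcal P_\nu$,
$$e(\pi_\omega)=(1-\varepsilon)\delta,\qquad c(\pi_\omega)=p\big(\tfrac32-\Delta+2\Delta\rho(\omega,\nu)\big). \tag{9}$$

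For an arbitrary learner $\sigma$, let $y_j$ be the probability that its first move in context $j$ is query $1$. Consider the loss $\tau+4\cdot\mathbf 1\{\text{error}\}$. Until $H^\star$ is determined, its posterior is uniform, so guessing costs $2$ in expectation.

The expected loss is therefore at least $2$ on a parity task. In context $j$, it is at least $\frac32-\Delta$ if the first move is query $\nu_j$, and at least $\frac32+\Delta$ otherwise. The second case has probability at least $|y_j-\nu_j|$. Hence
$$c(\sigma)+4e(\sigma)\ge4(1-\varepsilon)\delta+p\big(\tfrac32-\Delta+2\Delta\rho(y,\nu)\big).$$

Comparing with (9), $\pi_\nu$ solves (1) at level $(1-\varepsilon)\delta$, with cost $p(\frac32-\Delta)$. It also follows that every $(\varepsilon,\eta)$-optimal learner satisfies
$$2p\Delta\,\rho(y,\nu)\le\tfrac32p\eta+4\varepsilon\delta. \tag{10}$$

**Construction II: the error is hard to learn.** This is the classical construction for classification with small optimal error (Devroye and Lugosi, 1995). In an informative task, $H^\star=b$ and every query returns $H^\star$. Take $\Delta=4\varepsilon$ and $p=(1-\varepsilon)\delta/(\frac12-\Delta)$, so that $\delta\le p\le4\delta$.

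Let $\pi_\omega$ answer immediately, with $\omega_j$ in context $j$ and $0$ on the trivial task. Then $\pi_\nu$ has cost $0$ and error $(1-\varepsilon)\delta$ under $\mathcal P_\nu$. An $(\varepsilon,\eta)$-optimal learner therefore makes no query.

Let $y_j$ be the probability that such a learner answers $1$ in context $j$. Its error is at least $(1-\varepsilon)\delta+2p\Delta\rho(y,\nu)$. Hence $\rho(y,\nu)\le\varepsilon\delta/(2p\Delta)\le1/8$.

**Proof of (a) and (b).** Put $\zeta=\eta+\varepsilon\delta$.

- If $\zeta\le\varepsilon/10$, use Construction I with $p=\varepsilon\delta/(2\zeta)\le1/2$ and $\Delta=40\zeta\le1/4$. Then (10) gives $\rho(y,\nu)\le9.5/80<1/8$, and $p\Delta^2=800\kappa$.
- If $\zeta>\varepsilon/10$, use Construction II. Then $\kappa\ge\varepsilon^2\delta/10$, so $p\Delta^2\le64\varepsilon^2\delta\le640\kappa$.

In both cases $p\Delta^2\le800\kappa$. In both cases a learner determines a vector $y$, and $\rho(y,\nu)\le1/8$ whenever the learner is $(\varepsilon,\eta)$-optimal for $\mathcal P_\nu$.

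For $d=1$, no $y$ is within $1/8$ of both $0$ and $1$, and (8) gives $d_H^2\le12800\kappa$. This proves (a). Lemma B.6 proves (b).

**Proof of (c).** Use Construction I with $p=9\varepsilon\delta$ and $\Delta=6\eta$. If $\pi_\omega$ is capped at $0$ or $1$, then, whatever it guesses, its error is at least
$$(1-\varepsilon)\delta+\tfrac p2\big(\tfrac12-\Delta\big)\ge(1-\varepsilon)\delta+\tfrac98\varepsilon\delta>\delta .$$
A successful output therefore has a cap of at least $2$, and so coincides with some $\pi_\omega$.

By (9), the cost requirement gives $2\Delta\rho(\omega,\nu)\le\frac32\eta$, that is, $\rho(\omega,\nu)\le1/8$. Apply Lemma B.6 with $p\Delta^2=324\,\varepsilon\delta\eta^2$. ∎
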